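# Local Guarantees for Heterogeneous Treatment-Effect Estimation: Every Unit Gets the Rate of Its Best Peer Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-wise guarantees for panel experiments bound the error of each unit, but they assume that the whole panel is low-rank. We ask how much a unit's guarantee really depends on the other units. Let $G$ be any set of units in a panel with $n$ units and $m\ge n$ times. Let $\kappa$ be the largest ridge leverage score within $G$, let $\rho$ be the sum of these scores, and let $\eta$ measure how much the unknown propensities in $G$ vary over time. Under bounded outcomes and overlap, we give a polynomial-time estimator that recovers every row in $G$ with mean squared error $\widetilde O(\kappa(1+\eta^2\rho)+1/m)$. The estimator is not told $G$, and the other rows may be arbitrary, even if they make up almost all of the panel. A matching lower bound holds even when $G$ is known. So not knowing one's peers costs only logarithms, while time-varying propensities cost a factor $1+\eta^2\rho$. Under the bipartite planted clique conjecture, the first conclusion fails in polynomial time when $n$ is polynomially larger than $m$.

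## 1 Introduction

Treatment effects differ from person to person. Experiments that randomize each of $n$ units at each of $m$ times make it possible to estimate these effects unit by unit. Cell $(i,j)$ has potential outcomes $Y_{ij}(0)$ and $Y_{ij}(1)$. We see an assignment $D_{ij}\sim\mathrm{Ber}(p_{ij})$ and the outcome $Y_{ij}(D_{ij})$, but not the propensity $p_{ij}$. With $A(a)=\mathbb E\,Y(a)$, the target for unit $i$ is the row $M_i$ of $M=A(1)-A(0)$.

**Row-wise guarantees.** Mehrotra, Tran, Vu and Zampetakis [MTVZ26] observed that the right loss here is $\|\widehat M_i-M_i\|_2/\sqrt m$, since it controls the unit's average effect over every large set of times. They study a row-scaled truncated SVD. For $m\ge n$ and $\mu$-incoherent signals of rank $r$, under further regularity conditions, they state the bound

$$\max_i\frac{\|\widehat M_i-M_i\|_2}{\sqrt m}\le\widetilde O\Big(r^{3/2}\mu\Big[\frac1{\sqrt n}+\frac{\max_a\|P(a)\|_{\rm op}}{\sqrt{mn}}\Big]\Big).\tag{1.1}$$

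Here $P_{ij}(a)=p_{ij}(a)/\bar p_i(a)-1$, where $p_{ij}(a)=\Pr(D_{ij}=a)$ and $\bar p_i(a)$ is its average over $j$.

**Limitations of global assumptions.** The conclusion of (1.1) is about individuals, but each parameter in it describes the entire population. Suppose the night-shift workers in a mobile-health trial follow two latent factors, while the other participants follow hundreds, or no model at all. Then (1.1) says nothing about the night-shift workers. An analyst who could identify them would discard everyone else. But membership is not recorded, and when effects are small it cannot be read off noisy rows.

> **Question.** Can one efficient estimator give every unit the accuracy it would get if we were told its best group of peers, whatever the other units do? How does that accuracy depend on $P$?

### 1.1 Our contributions

We answer both parts up to logarithmic factors. Fix an action and a set $G$ of units. For $k\in G$, define

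$$h_k=\min_{w\in\mathbb R^G}\Big\{\frac1m\Big\|A_k-\sum_{l\in G}w_lA_l\Big\|_2^2+\|w\|_2^2\Big\}=A_k^\top(A_G^\top A_G+mI)^{-1}A_k.\tag{1.2}$$

This is a ridge leverage score [AM15]. It is also the error of an ideal synthetic control, in which all rows of $G$ are fully observed with unit-variance noise and the weights are chosen knowing $A$. Set

$$\kappa=\max_{k\in G}h_k,\qquad \rho=\sum_{k\in G}h_k,\qquad \eta=\max_{k\in G,\ j}|P_{kj}|.$$

These quantities are defined for every matrix. The number $\rho\le\min\{\operatorname{rank}A_G,|G|\kappa\}$ is the effective dimension of the group.

**Theorem 1.1 (Main guarantee, informal).** *Let $m\ge n$. There is a polynomial-time estimator such that, for any fixed group $G$ with bounded outcomes and overlap, with high probability*

$$\max_{i\in G}\frac{\|\widehat A_i-A_i\|_2^2}{m}\le\widetilde O\Big(\kappa(1+\eta^2\rho)+\frac1m\Big).$$

*The rows outside $G$ are arbitrary. Over groups of size $g$, and for $\kappa\ge1/m$, the resulting rate $\min\{1,\kappa+\eta^2g\kappa^2\}$ is minimax optimal, even among estimators that know $G$.*

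**Corollary 1.2 (Low-rank groups, informal).** *If $A_G(0)$ and $A_G(1)$ have rank at most $r$ and row incoherence at most $\mu$, then with high probability*

$$\max_{i\in G}\frac{\|\widehat M_i-M_i\|_2}{\sqrt m}\le\widetilde O\Big(\mu\sqrt{\frac{1+\eta^2r}{|G|}}\Big).$$

Under overlap, this improves (1.1) already for $G=[n]$. The factor $r^{3/2}$ becomes $\sqrt{1+\eta^2r}$, and no column incoherence or signal strength is needed. The term $\|P\|_{\rm op}/\sqrt{mn}$ disappears. That term is of constant order if, for example, all propensities rise from $1/3$ to $2/3$ halfway through the study.

**Technical Novelty (also see Section 4).** We never try to find $G$. Instead we build a small subspace close to every row of $G$, and each unit then fits its own data within it. Two ingredients make this work. The first is a trimming procedure that protects $G$ against a majority of arbitrary rows. The second is a differential identity for the expected least-squares residual as a function of the propensities, which yields the sharp factor $1+\eta^2\rho$.

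### 1.2 Additional Related Works

Causal matrix completion [ABD+21, ADSS23, MTVZ26] and semi-random matrix completion [CG18, KLL+24] allow nonuniform sampling, but impose a low-rank model on all rows. Robust completion [CXCS11, KLT17] tolerates a small fraction of arbitrary rows. List-decodable estimation [CSV17, BK21] tolerates a majority, chosen by a stronger adversary who sees the good data. Its guarantees deteriorate with $n/|G|$ and require at least as many good rows as columns. High-rank completion [EBN12] treats noiseless unions of subspaces under geometric conditions.

The closest local guarantees are for nearest neighbors [SPD25] and local PCA [Fen23]. Both need rows close to the target row, and a group of rank $r\gg\log|G|$ need not contain any. To our knowledge, no earlier result attains the known-group rate for every member of an unknown low-rank group, or identifies the factor $1+\eta^2\rho$.

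We borrow several ideas. Alternating outlier removal with halving the dimension is due to Lai, Rao and Vempala [LRV16], who used it for a small fraction of outliers. Growing a subspace from residuals follows greedy low-rank fitting [SGS11]. Our flattening step adapts leverage-based removal [DV04, CLM+15]. The final step is classical truncated least squares [GKKW02].

## 2 Preliminaries

**Notation.** Put $N=m+n$ and $\ell=\lceil\log_2N\rceil$. Rows $A_k$ are treated as column vectors, and $A_G$ is the submatrix with rows in $G$. We write $\Pi_W$ for the projection onto a subspace $W$, and $\Pi_W^\perp=I-\Pi_W$. The space $\mathbb R^J\subseteq\mathbb R^m$ consists of the vectors supported on $J$. Constants $c,C,C_1,\dots$, and those hidden in $\lesssim$, depend only on the overlap constant $q$ below. We take $N$ larger than such a constant, since otherwise the upper bounds are trivial.

**Residuals.** For a fixed action, let $O_k$ be the set of times at which unit $k$ receives it. Given $W$, let $Q(O)$ be the projection onto $\mathbb R^O\cap W^\perp$. Then $Q(O_k)Y_k$ is the residual from regressing the observed entries of row $k$ on $W$. In particular, it can be computed from the data.

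**Definition 2.1 (Flat subspace).** Let $\theta=q^3/(100\ell)$. A subspace $W=\mathbb R^J\oplus F$, with $F\subseteq\mathbb R^{J^c}$, is *flat* if $\|\Pi_Fe_j\|_2^2\le\theta$ for all $j$.

## 3 Our Main Results

**Assumption 3.1 (Conditions on the group).** For a known constant $q\in(0,1/2]$ and a fixed set $G\subseteq[n]$:

1. **(Bounded, independent outcomes)** For $k\in G$ and $j\in[m]$, the pairs $(Y_{kj}(0),Y_{kj}(1))\in[-1,1]^2$ and the assignments $D_{kj}$ are all independent.
2. **(Overlap)** For $k\in G$ and $j\in[m]$, we have $q\le p_{kj}\le1-q$.
3. **(Other units)** The data outside $G$ are independent of the data in $G$, and otherwise arbitrary.

Overlap is stronger than the row-average condition in [MTVZ26]. Remark A.1 explains why that condition is not enough.

We run Algorithm 1 once for each action and return $\widehat M=\widehat A(1)-\widehat A(0)$. Let $\tau_s=N(1-q^2/256)^s$, and let $R\lesssim\ell$ be the first index with $\tau_R^2<12C_0N$. The constants $C_0$ and $C_1$ come from Fact A.3 and Lemma 4.2.

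> **Algorithm 1 (Peer-adaptive estimator).**
> 1. Assign the units independently and uniformly to $2R$ batches. Call the first $R$ batches $\mathcal B_0,\dots,\mathcal B_{R-1}$.
> 2. For each power of two $d<N$, start from $W_0=\{0\}$. For $s=0,\dots,R-1$:
>    - compute the residuals $z_k=Q(O_k)Y_k$, $k\in\mathcal B_s$, with respect to $W_s=\mathbb R^J\oplus F$;
>    - set $V=\mathrm{Halve}((z_k),\tau_s,d)$ and $W_{s+1}=\mathrm{Flatten}(J,F\oplus V)$.
>
>    Let $\mathcal W$ collect the final subspaces $W_R$, one for each $d$.
> 3. For each unit $i$ in the other $R$ batches, let $\mathcal E(x)=\sum_{j\in O_i}(Y_{ij}-x_j)^2$. For each $W\in\mathcal W$, minimize $\mathcal E$ over $W$ and clip the entries to $[-1,1]$, obtaining $x_W$. Let $\widehat A_i$ be the $x_W$ that minimizes $\mathcal E(x_W)+C_1\ell(\dim W+1)$.
> 4. Repeat Steps 2 and 3 with the two sets of batches exchanged.
>
> **Halve$((z_k),\tau,d)$.** Give each $k$ an independent uniform label in $[\ell]$. Put $V_0=\mathbb R^m$ and $d_t=2^{\ell-t}$. For $t=1,\dots,\ell-\log_2d$:
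> - project the vectors with label $t$ onto $V_{t-1}$;
> - discard the projections whose squared norm exceeds $\tau^2d_t/N$;
> - stack the rest as rows, and let $V_t$ be the span of the top $d_t$ right singular vectors, omitting any with singular value zero.
>
> Return the last $V_t$.
>
> **Flatten$(J,F')$.** Let $\Phi$, with rows $\phi_j$, have an orthonormal basis of $F'$ as its columns. While some $j$ has $\phi_j^\top(\Phi^\top\Phi+N^{-4}I)^{-1}\phi_j>\theta/2$, add $j$ to $J$ and set $\phi_j=0$. Return $\mathbb R^J\oplus F$, where $F$ is spanned by the left singular vectors of $\Phi$ with singular value above $N^{-2}$.

Note that $V\subseteq\operatorname{span}(z_k)\subseteq W_s^\perp$, so the sum $F\oplus V$ is orthogonal and lies in $\mathbb R^{J^c}$.

**Running time.** The algorithm performs polynomially many least-squares fits and SVDs. Its only input besides the data is $q$.

**Main Result.** For action $a$ and group $G$, write $\psi=\psi_a(G)=\kappa(1+\eta^2\rho)+1/N$.

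**Theorem 3.2 (Upper bound).** *Under Assumption 3.1, for each action $a$, with probability at least $1-N^{-5}$,*

$$\max_{i\in G}\|\widehat A_i(a)-A_i(a)\|_2^2\lesssim\ell^8N\,\psi_a(G).$$

The algorithm does not depend on $G$. A union bound over the best group for each unit and action therefore gives the following.

**Corollary 3.3 (Every unit gets its best group).** *If Assumption 3.1 holds for $[n]$, then with probability at least $1-N^{-3}$, for every unit $i$,*

$$\frac{\|\widehat M_i-M_i\|_2^2}{m}\lesssim\ell^8\Big(1+\frac nm\Big)\max_{a}\ \min_{G\ni i}\ \psi_a(G).$$

**Special Case (Approximately low-rank groups).** Write the SVD as $A_G=\sum_s\sigma_su_sv_s^\top$. Then

$$h_k=\sum_su_{sk}^2\,\frac{\sigma_s^2}{\sigma_s^2+m}.\tag{3.1}$$

Suppose that $\sum_{s\le r}u_{sk}^2\le\mu^2/|G|$ for all $k$, and that the best rank-$r$ approximation misses each row by at most $\delta\sqrt m$. Then (3.1) gives $\kappa\le\mu^2/|G|+\delta^2$ and $\rho\le r+|G|\delta^2$. The case $\delta=0$ proves Corollary 1.2. It applies to every part of a union of such groups, with no separation between their subspaces.

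**Optimality.** The next three results are proved in Appendix D.

**Theorem 3.4 (Lower bound).** *Let $2\le g\le n$, $\kappa\in(0,1]$ and $\eta\in[0,1]$. Consider the panels that satisfy Assumption 3.1 with $G=[g]$ and $q=1/3$, and whose leverage and nonuniformity parameters are at most $\kappa$ and $\eta$ for both actions. For every estimator, one of these panels has*

$$\mathbb E\,\frac{\|\widehat M_1-M_1\|_2^2}{m}\gtrsim\min\{1,\ \kappa+\eta^2g\kappa^2\}.$$

Since $\rho\le g\kappa$ and our estimator is bounded, Theorem 3.2 matches this up to logarithms when $m\ge n$ and $\kappa\ge1/m$.

**Proposition 3.5 (Truncated SVD is not local).** *There are panels with $m=n\to\infty$ and $p_{ij}=1/2$ that contain a group of $n/2$ identical rows with the following property. With probability tending to one, the row-scaled truncated SVD has mean squared error $\Omega(n^{-1/2})$ on this group at every truncation rank.*

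Algorithm 1 has error $\widetilde O(n^{-1})$ on the same group.

Finally, an analyst who knows $G$ can run Algorithm 1 on $G$ alone and obtain squared error $\widetilde O((m+|G|)\kappa(1+\eta^2\rho)+1)$. For $m\ge n$, this is no better than Theorem 3.2. For tall panels, knowing $G$ does help.

**Proposition 3.6 (Tall panels).** *Assume Conjecture A.5. Fix $\gamma>0$ and let $n=\lceil m^{1+\gamma}\rceil$. No polynomial-time estimator that is not told $G$ attains this known-group bound with probability $1-o(1)$ on all panels satisfying Assumption 3.1.*

## 4 Technical Overview

We fix an action and drop it from the notation. The error in Theorem 3.2 is always at most $4m$. We may therefore assume

$$\psi\le c\,\ell^{-8}\tag{4.1}$$

for a small constant $c$.

**Step 1 (Finding a subspace).** The following is our main technical result. It is proved in Appendix B.

**Theorem 4.1.** *Under Assumption 3.1 and (4.1), with probability at least $1-N^{-8}$, some $W\in\mathcal W$ satisfies*

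$$\dim W\lesssim\ell^7N\psi\qquad\text{and}\qquad\max_{i\in G}\|\Pi_W^\perp A_i\|_2^2\lesssim\ell^3N\psi.$$

**Step 2 (Letting each unit choose).**

**Lemma 4.2.** *Let $i\in G$, and let $\mathcal W$ be a fixed list of at most $N$ subspaces. For a sufficiently large constant $C_1$, with probability at least $1-N^{-10}$, Step 3 of Algorithm 1 gives*

$$\|\widehat A_i-A_i\|_2^2\lesssim\min_{W\in\mathcal W}\big\{\|\Pi_W^\perp A_i\|_2^2+\ell(\dim W+1)\big\}.$$

*Proof of Theorem 3.2.* Given the batches, the list used by a unit $i\in G$ is independent of that unit's data. Apply Theorem 4.1 to both lists and Lemma 4.2 to every $i\in G$. Since $N\psi\ge1$, a union bound finishes the proof. ∎

### 4.1 High-level Proof Sketch of Theorem 4.1

**Challenge.** A few strong rows can produce larger singular values than a large group of weak rows. Trimming rows by norm does not solve this, because noise alone gives each row squared norm of order $m$.

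**Ideas.** After projection onto $d_t$ dimensions, fresh noise has squared norm only $O(d_t)$. So each halving of the dimension lets us halve the trimming threshold without discarding any member of $G$. Whatever the surviving rows are, their total energy is at most $\tau^2d_t$. Hence at most $d_t$ singular values exceed $\tau$, and we can halve again.

**Further challenges.** Time-varying propensities distort the residuals, so their mean need not be low-rank. It does remain correlated with the unexplained signal $X$, and each round therefore shrinks $\|X\|_{\rm F}$ by a constant factor. This alone would lose a factor $\rho$ even when $\eta=0$, because row-wise error is governed by $\|X\|_{\rm op}$. We show that the distortion has operator norm at most $\frac1{20}\|X\|_{\rm op}+O(\eta)\|X\|_{\rm F}$. We can then run an induction on both norms together.

## 5 Conclusion

In a panel with at least as many times as units, each unit can be estimated at the minimax rate of its best peer group, without that group being identified. Variation of the propensities over time is free up to $\eta\approx\rho^{-1/2}$, and beyond that it costs a factor $\eta^2\rho$ in the worst case. We have not optimized the logarithms or the dependence on $q$. Our lower bound uses groups that are only approximately low-rank, so it does not show that the factor $1+\eta^2r$ in Corollary 1.2 is necessary for exact rank $r$.

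## Appendix A. Additional Discussion and Preliminaries

### A.1 A Remark on Assumption 3.1

**Remark A.1 (Overlap).** Suppose each row of $A(1)$ equals one sign in the first half of the study and an unrelated sign in the second half. Such a matrix typically has rank two, large singular values and constant incoherence. Let every propensity be $1/2$, except that unit 1 has negligible propensity in the second half. Its second sign then cannot be learned. Yet all row averages are at least $1/4$, and $\|P(a)\|_{\rm op}=O(\sqrt m)$. So any guarantee for every row, including (1.1), needs more than these conditions on the design. Our proofs use no result from [MTVZ26].

### A.2 Some Classical Results

**Fact A.2 (Matrix Chernoff [Tro12]).** *Let $X_k$ be independent positive semidefinite matrices of size at most $N$. Suppose $\Sigma=\sum_k\mathbb EX_k\succ0$ and $X_k\preceq\epsilon\Sigma$ almost surely. Then $\frac12\Sigma\preceq\sum_kX_k\preceq2\Sigma$, except with probability $2Ne^{-1/(8\epsilon)}$.*

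A deterministic summand need not satisfy the bound $X_k\preceq\epsilon\Sigma$, since it can be split into small pieces.

Call $\xi\in\mathbb R^m$ *sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|_2^2/2}$ for all $v$. The usual union bound over nets gives the following.

**Fact A.3.** *There is a universal $C_0\ge1$ such that each of the following holds except with probability $N^{-20}$.*

- *For a fixed subspace $V$ and sub-Gaussian $\xi$, we have $\|\Pi_V\xi\|_2^2\le C_0(\dim V+\ell)$.*
- *A matrix $\Xi$ with at most $n$ independent sub-Gaussian rows has $\|\Xi\|_{\rm op}^2\le C_0N$.*

**Fact A.4 ([Wed72]).** *If $\delta=\sigma_K(A)-\sigma_{K+1}(A)\ge4\|E\|_{\rm op}$, then the projections onto the top $K$ right singular spaces of $A$ and $A+E$ differ by $O(\|E\|_{\rm op}/\delta)$ in operator norm.*

The following conjecture is used only in Proposition 3.6.

**Conjecture A.5 (Bipartite planted clique [BB20, Conjecture 2.3]).** *Let $m,n$ be polynomially related, $g=o(\sqrt n)$ and $k=o(\sqrt m)$. No polynomial-time test distinguishes, with vanishing error, a uniform $n\times m$ sign matrix from one with a randomly planted $g\times k$ block of ones.*

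## Appendix B. Proof of Theorem 4.1

We use three lemmas, proved in Appendix C.

**Lemma B.1 (Halving).** *Let $\tau^2\ge12C_0N$ and $\ell\le d\le N/(50\ell^2)$. Suppose that, for $k$ in a fixed set $G'$, the inputs to Halve are $z_k=s_k+\xi_k$, where the pairs $(s_k,\xi_k)$ are independent across $k$, each $\xi_k$ is sub-Gaussian, and $\|s_k\|_2^2\le\tau^2d/(4N)$ almost surely. Let the other inputs be fixed, and let $\bar S$ have rows $\mathbb Es_k$. With probability at least $1-N^{-10}$, the output $V$ satisfies*

$$\|\bar S\,\Pi_V^\perp\|_{\rm op}\le3\ell\tau.$$

**Lemma B.2 (Flattening).** *Flatten$(J,F')$ returns a flat subspace $W$. It adds $O(\ell^2\dim F')$ elements to $J$, and $\dim F\le\dim F'$. Every $x$ in the input space $\mathbb R^J\oplus F'$ satisfies $\|\Pi_W^\perp x\|_2\le N^{-2}\|x\|_2$.*

**Lemma B.3 (Mean residuals).** *Let $W$ be a fixed flat subspace, and put $\bar Q_k=\mathbb E\,Q(O_k)$ for $k\in G$.*

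*(a) We have $\frac q2\Pi_W^\perp\preceq\bar Q_k\preceq\Pi_W^\perp$.*

*(b) Let $Z$ have rows $Z_k\in W^\perp$, indexed by a subset of $G$, and let $\widetilde Z$ have rows $\bar Q_kZ_k/\bar p_k$. Then*

$$\|\widetilde Z-Z\|_{\rm op}\le\frac1{20}\|Z\|_{\rm op}+\frac{2\eta}q\|Z\|_{\rm F}.$$

Throughout the proof we condition on the data outside $G$.

**Step 1 - Splitting the signal.** Write $A_G=L+H$, where $L$ collects the singular components with $\sigma_s^2>m$. Let $U$ hold the $r$ left singular vectors of $L$. By (3.1),

$$\|U_k\|_2^2\le2\kappa,\quad r\le2\rho,\quad\|H_k\|_2^2\le2m\kappa,\quad\|H\|_{\rm F}^2\le2m\rho,\quad\|H\|_{\rm op}^2\le m.$$

Since $L=UU^\top L$, every subspace $W$ and every $k\in G$ satisfy

$$\|\Pi_W^\perp A_k\|_2\le\sqrt{2\kappa}\,\big(\|L\Pi_W^\perp\|_{\rm op}+\sqrt m\big).\tag{B.1}$$

**Step 2 - Each batch represents the group.** Apply Fact A.2 to the matrices $\mathbf 1\{k\in\mathcal B_s\}U_kU_k^\top$, with $\Sigma=I/(2R)$ and $\epsilon=4R\kappa$. By (4.1), with probability at least $1-N^{-10}$, each set $G'=G\cap\mathcal B_s$ satisfies $\frac1{4R}I\preceq U_{G'}^\top U_{G'}\preceq\frac1RI$. We condition on such batches. For every matrix $\Theta$, in both the operator and Frobenius norms, we then have

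$$\sqrt R\,\|L_{G'}\Theta\|\le\|L\Theta\|\le2\sqrt R\,\|L_{G'}\Theta\|.\tag{B.2}$$

**Step 3 - The induction.** For a large constant $C_2$, put

$$\alpha=\frac{96}q\,\ell\sqrt{R\rho},\qquad\beta=C_2\,\ell\sqrt R\,(1+\eta\sqrt\rho).$$

Consider the run in which $d$ is the smallest power of two with $d\ge\max\{\ell,32N\kappa\beta^2\}$. Then $d\lesssim\ell^3N\psi$, so (4.1) gives $d\le N/(50\ell^2)$. We claim that, for $s=0,\dots,R$,

$$\|L\Pi_{W_s}^\perp\|_{\rm F}\le\alpha\tau_s\qquad\text{and}\qquad\|L\Pi_{W_s}^\perp\|_{\rm op}\le\beta\tau_s.\tag{B.3}$$

This is trivial if $L=0$. Otherwise $\rho\ge1/2$, and the claim holds at $s=0$ because $\|L\|_{\rm F}\le N=\tau_0$.

Assume (B.3) for some $s<R$, and condition on the earlier rounds. Write $W=W_s$, $\tau=\tau_s\ge\sqrt m$, $G'=G\cap\mathcal B_s$, $X=L\Pi_W^\perp$ and $X'=X_{G'}$. For $k\in G'$, decompose the residual as

$$z_k=s_k+\xi_k,\qquad s_k=Q(O_k)A_k,\qquad\xi_k=Q(O_k)(Y_k-A_k).$$

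These pairs are independent across $k$. By Hoeffding's lemma, $\xi_k$ is sub-Gaussian given $O_k$, and hence unconditionally. By (B.1),

$$\|s_k\|_2^2\le\|\Pi_W^\perp A_k\|_2^2\le8\kappa\beta^2\tau^2\le\frac{\tau^2d}{4N}.$$

Lemma B.1 therefore applies. Except with probability $N^{-10}$, the matrix $\bar S$ with rows $\bar Q_kA_k=\bar Q_k(X_k+H_k)$, $k\in G'$, satisfies

$$\|\bar S\,\Pi_V^\perp\|_{\rm op}\le3\ell\tau.\tag{B.4}$$

**Step 4 - Progress in Frobenius norm.** Let $S^0$ have rows $\bar Q_kX_k$, $k\in G'$. Then $\|S^0\|_{\rm F}\le\|X'\|_{\rm F}$ and $\|S^0-\bar S\|_{\rm F}\le\|H\|_{\rm F}\le\sqrt{2\rho}\,\tau$. By Lemma B.3(a), (B.4) and $\operatorname{rank}X'\le2\rho$,

$$\begin{aligned}\frac q2\|X'\|_{\rm F}^2\le\langle S^0,X'\rangle&=\langle S^0,X'\Pi_V\rangle+\langle\bar S\,\Pi_V^\perp,X'\rangle+\langle S^0-\bar S,X'\Pi_V^\perp\rangle\\&\le\|X'\|_{\rm F}\big(\|X'\Pi_V\|_{\rm F}+4\ell\sqrt{2\rho}\,\tau\big).\end{aligned}$$

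Together with (B.2), this yields

$$\|X\Pi_V\|_{\rm F}\ge\frac q4\|X\|_{\rm F}-\frac q{16}\alpha\tau.$$

If $\|X\|_{\rm F}\ge\alpha\tau/2$, the right side is at least $\frac q8\|X\|_{\rm F}$. Pythagoras then gives

$$\|X\Pi_V^\perp\|_{\rm F}\le(1-q^2/128)\,\alpha\tau.\tag{B.5}$$

If $\|X\|_{\rm F}<\alpha\tau/2$, then (B.5) is immediate.

**Step 5 - Progress in operator norm.** Apply Lemma B.3(b) to $Z=A_{G'}\Pi_W^\perp=X'+H_{G'}\Pi_W^\perp$. Here $\widetilde Z=\operatorname{diag}(\bar p_k)^{-1}\bar S$, so (B.4) gives

$$\|X'\Pi_V^\perp\|_{\rm op}\le\tau+\frac{3\ell\tau}q+\frac{\|X'\|_{\rm op}+\tau}{20}+\frac{2\eta}q\big(\|X'\|_{\rm F}+\sqrt{2\rho}\,\tau\big).$$

By (B.2) and (B.3), with $C$ independent of $C_2$,

$$\|X\Pi_V^\perp\|_{\rm op}\le\frac{\beta\tau}{10}+\frac{4\eta}q\alpha\tau+C\ell\sqrt R\,(1+\eta\sqrt\rho)\,\tau\le\frac{\beta\tau}2,\tag{B.6}$$

provided $C_2$ is large enough.

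**Step 6 - Finishing.** Since $V\perp W$, we have $X\Pi_V^\perp=L\Pi_{W\oplus V}^\perp$. By Lemma B.2, replacing $W\oplus V$ with $W_{s+1}$ increases either norm by at most $N^{-2}\|L\|_{\rm F}\le1/N$. As $\tau_{s+1}=(1-q^2/256)\tau$, the bounds (B.5) and (B.6) imply (B.3) at $s+1$. The total failure probability is at most $(R+1)N^{-10}\le N^{-8}$.

At $s=R$ we have $\tau_R^2\lesssim N$. So (B.1) gives $\|\Pi_{W_R}^\perp A_i\|_2^2\lesssim\kappa\beta^2N\lesssim\ell^3N\psi$ for all $i\in G$. Finally, $\dim F\le Rd$ throughout, and each round adds $O(\ell^2Rd)$ elements to $J$. Hence $\dim W_R\lesssim\ell^4d\lesssim\ell^7N\psi$. ∎

## Appendix C. Proofs of the Technical Lemmas

### C.1 Halving (Proof of Lemma B.1)

Given the labels, $V_{t-1}$ is independent of the vectors with label $t$, and its dimension is at most $2d_t$. By Fact A.3, with high probability every $k\in G'$ used at step $t$ satisfies

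$$\|\Pi_{V_{t-1}}\xi_k\|_2^2\le3C_0d_t\le\frac{\tau^2d_t}{4N}.$$

The last quantity also bounds $\|s_k\|_2^2$. So no member of $G'$ is discarded. Fact A.3 also shows that the matrix with rows $\xi_k$ has operator norm at most $\tau$.

The matrix retained at step $t$ has squared Frobenius norm at most $\tau^2d_t$. Its $(d_t+1)$-st singular value is therefore at most $\tau$. Let $S_t$ have rows $s_k$, for $k\in G'$ with label $t$. Subtracting the noise gives

$$\|S_tv\|_2\le2\tau\quad\text{for every unit vector }v\in V_{t-1}\cap V_t^\perp.$$

Now apply Fact A.2 to the matrices $\mathbf 1\{k\text{ has label }t\}s_ks_k^\top$, together with the deterministic summand $(\tau^2/\ell)I$. We may take $\epsilon=\ell d/(4N)\le1/(200\ell)$. Except with probability $N^{-20}$,

$$\bar S^\top\bar S\preceq\sum_{k\in G'}\mathbb E\,s_ks_k^\top\preceq2\ell\,S_t^\top S_t+\tau^2I.$$

Thus $\|\bar Sv\|_2^2\le9\ell\tau^2$ for the vectors $v$ above. The space $V^\perp$ is the orthogonal sum of at most $\ell$ spaces $V_{t-1}\cap V_t^\perp$. Therefore $\|\bar S\,\Pi_V^\perp\|_{\rm op}^2\le9\ell^2\tau^2$. We excluded at most $n+\ell+1$ events, each of probability at most $N^{-20}$. ∎

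### C.2 Flattening (Proof of Lemma B.2)

Let $f=\dim F'$. The determinant of $\Phi^\top\Phi+N^{-4}I$ starts at $(1+N^{-4})^f$ and never falls below $N^{-4f}$. Each removal multiplies it by less than $1-\theta/2$. So there are $O(f\ell/\theta)=O(f\ell^2)$ removals.

At termination, expanding in the SVD of $\Phi$ gives

$$\tfrac12\|\Pi_Fe_j\|_2^2\le\phi_j^\top(\Phi^\top\Phi+N^{-4}I)^{-1}\phi_j\le\theta/2,$$

so the output is flat. Outside the final set $J$, any $x$ in the input space equals $\Phi y$ for some $y$ with $\|y\|_2\le\|x\|_2$. The vector $\Phi y$ is within $N^{-2}\|y\|_2$ of $F$. ∎

### C.3 Mean Residuals (Proof of Lemma B.3)

For $p\in[q,1]^m$, let $O$ contain each $j$ independently with probability $p_j$. Write $Q=Q(O)$ and $\bar Q(p)=\mathbb EQ$.

Removing $j$ from $O$ removes exactly the direction $Qe_j$ from the range of $Q$. Since $\bar Q$ is multilinear in $p$, we obtain the following instance of the Margulis–Russo formula:

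$$p_j\,\partial_j\bar Q(p)=\mathbb E\,\frac{Qe_je_j^\top Q}{Q_{jj}}\succeq0.$$

The fraction is read as zero when $Qe_j=0$, which includes all $j\notin O\setminus J$. Put $\Gamma(p)=\sum_jp_j\partial_j\bar Q(p)$. Because $\sum_jQe_je_j^\top Q=Q$,

$$\Gamma(p)-\bar Q(p)=\mathbb E\sum_{j:\,Q_{jj}>0}\big(Q_{jj}^{-1}-1\big)Qe_je_j^\top Q.\tag{C.1}$$

Let $\phi_j$ be the rows of an orthonormal basis matrix for $F$, and let $\Sigma_O=\sum_{j\in O}\phi_j\phi_j^\top$. By flatness and Fact A.2, we have $\Sigma_O\succeq\frac q2I$ except with probability $2Ne^{-q/(8\theta)}\le\theta/(qm)$. On this event, every $j\in O\setminus J$ satisfies

$$Q_{jj}=1-\phi_j^\top\Sigma_O^{-1}\phi_j\ge1-2\theta/q.$$

So the sum in (C.1) has norm at most $4\theta/q$ on this event, and it always has norm at most $m$. Hence

$$\|\Gamma(p)-\bar Q(p)\|_{\rm op}\le5\theta/q\qquad\text{and}\qquad\Gamma(p)\preceq2I.$$

We draw two consequences. First, each $\partial_j\bar Q$ is positive semidefinite, so the derivative of $\bar Q$ in a direction $u$ lies between $\pm\|u\|_\infty\Gamma/q$. Integrating along a segment gives

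$$\|\bar Q(p)-\bar Q(p')\|_{\rm op}\le\frac2q\|p-p'\|_\infty.\tag{C.2}$$

Second, the function $\Delta(t)=\bar Q(t\mathbf 1)/t$ on $[q,1]$ satisfies

$$\Delta(1)=\Pi_W^\perp,\qquad\|\Delta'(t)\|_{\rm op}=\frac{\|\Gamma(t\mathbf 1)-\bar Q(t\mathbf 1)\|_{\rm op}}{t^2}\le\frac{5\theta}{q^3}\le\frac1{20}.\tag{C.3}$$

For (a), the upper bound is immediate. All the matrices involved vanish on $W$, so monotonicity and (C.3) give $\bar Q_k\succeq q\Delta(q)\succeq\frac q2\Pi_W^\perp$.

For (b), write

$$\widetilde Z_k-Z_k=\frac{\bar Q_k-\bar Q(\bar p_k\mathbf 1)}{\bar p_k}Z_k-\int_q^1\mathbf 1\{t\ge\bar p_k\}\,\Delta'(t)Z_k\,dt.$$

Since $|p_{kj}-\bar p_k|\le\eta\bar p_k$, inequality (C.2) shows that the first terms form a matrix of Frobenius norm at most $(2\eta/q)\|Z\|_{\rm F}$. For each $t$, the integrands form the matrix $Z\Delta'(t)$ with some rows set to zero. By (C.3), its operator norm is at most $\|Z\|_{\rm op}/20$. ∎

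### C.4 Selection (Proof of Lemma 4.2)

Fix $x\in[-1,1]^m$. Then $\mathcal E(x)-\mathcal E(A_i)$ is a sum of independent terms. The $j$th has mean $p_{ij}(x_j-A_{ij})^2$ and absolute value at most $4|x_j-A_{ij}|\le8$. By Bernstein's inequality, except with probability $e^{-u}$,

$$\mathcal E(x)-\mathcal E(A_i)\ge\frac q2\|x-A_i\|_2^2-Cu.$$

The threshold conditions $x_j\ge t/N$, for $j\in[m]$ and integers $|t|\le N$, divide a subspace $W$ into at most $N^{C\dim W}$ cells. Within a cell, each clipped coordinate varies by at most $1/N$, so both sides of the inequality vary by $O(1)$. A union bound over cells and subspaces shows that, except with probability $N^{-11}$, every $W\in\mathcal W$ satisfies

$$\frac q2\|x_W-A_i\|_2^2\le\mathcal E(x_W)-\mathcal E(A_i)+C_1\ell(\dim W+1).\tag{C.4}$$

Next let $w=\Pi_WA_i$. Clipping cannot increase $\mathcal E$, so $\mathcal E(x_W)\le\mathcal E(w)$. Apply Hoeffding's inequality conditionally on $O_i$. Except with probability $N^{-11}$, every $W\in\mathcal W$ satisfies

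$$\mathcal E(w)-\mathcal E(A_i)\le\|A_i-w\|_2^2+2\sum_{j\in O_i}(Y_{ij}-A_{ij})(A_{ij}-w_j)\le2\|\Pi_W^\perp A_i\|_2^2+C\ell.$$

The selected subspace minimizes the right side of (C.4), and the lemma follows. ∎

## Appendix D. Proofs of the Lower Bounds

In all three constructions $Y(0)=0$, so that $M=A(1)$. We write $A=A(1)$ and $Y=Y(1)$.

### D.1 The Price of Nonuniformity (Proof of Theorem 3.4)

We construct peers who carry information about unit 1, and propensities that hide this information exactly. Put

$$\zeta=\eta/3,\qquad b^2=\min\big\{1,\ \max\{\kappa,\ \eta^2g\kappa^2/576\}\big\}.$$

Draw uniform signs $v_j$ and signs $\varepsilon_{kj}$ of mean $\zeta$, all independently. Set

$$A_{1j}=bv_j,\quad p_{1j}=\tfrac12,\qquad A_{kj}=\sqrt\kappa\,\varepsilon_{kj}v_j,\quad p_{kj}=\tfrac12(1-\zeta\varepsilon_{kj})\quad(2\le k\le g).$$

Let the remaining rows be zero with propensity $1/2$, and let $Y=A$.

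*Membership in the class.* All propensities lie in $[1/3,2/3]$. For both actions, $|P_{kj}(a)|\le2\zeta/(1-\zeta)\le\eta$. Taking $w=0$ in (1.2) gives $h_k\le\kappa$ for $k\ge2$, and $h_1\le b^2$.

If $b^2>\kappa$, bound $h_1$ using instead $w_1=0$ and $w_k=b/(\zeta\sqrt\kappa\,(g-1))$ for $k\ge2$. Given $v$, each coordinate of $A_1-\sum_kw_kA_k$ has mean zero and variance at most $\kappa\|w\|_2^2$. Hence

$$\mathbb Eh_1\le2\|w\|_2^2\le\frac{36b^2}{\eta^2\kappa g}\le\frac\kappa{16}.$$

In either case, the panel belongs to the class with probability at least $15/16$.

*The peers reveal nothing.* For $2\le k\le g$ and either sign $e$,

$$\Pr(D_{kj}=1,\ \varepsilon_{kj}=e)=\frac{1+\zeta e}2\cdot\frac{1-\zeta e}2=\frac{1-\zeta^2}4.$$

So the data of these units are independent of $v$. Given all the data, $v_j$ is therefore still uniform whenever $D_{1j}=0$. The Bayes risk for the loss $\|\widehat M_1-M_1\|_2^2/m$ is thus at least $b^2/2$.

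We may clip the estimate to $[-b,b]$, after which the loss is at most $4b^2$. Panels outside the class then contribute at most $b^2/4$ to the Bayes risk. Some panel in the class must have risk at least $b^2/4$. ∎

### D.2 Truncated SVD (Proof of Proposition 3.5)

Let $m=n=K^2$ with $K$ a power of two, and take orthogonal sign vectors $v_0,\dots,v_K\in\mathbb R^n$. Let the $n/2$ rows in $G$ equal $v_0/(2\sqrt K)$. Let the other rows consist of $K/2$ copies of each of $v_1,\dots,v_K$. The outcomes $Y_{ij}$ are independent signs with these means. Then $A$ has $K$ singular values equal to $\sqrt{nK/2}$ and one equal to $\sqrt{nK/8}$.

The row-scaled matrix has entries $Z_{ij}=D_{ij}Y_{ij}/\widehat p_i$, where $\widehat p_i$ is the observed frequency in row $i$. Write $Z=A+\Xi+\Xi'$, where $\Xi_{ij}=2D_{ij}Y_{ij}-A_{ij}$. The entries of $\Xi$ are independent, bounded and centered, with variance at least one. Also

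$$\|\Xi'\|_{\rm F}^2\le n\sum_i(1/\widehat p_i-2)^2=O_{\mathbb P}(n).$$

Hence $\|Z-A\|_{\rm op}=O_{\mathbb P}(\sqrt n)$.

Let $\Pi$ and $\widehat\Pi$ project onto the top $K$ right singular spaces of $A$ and $Z$. By Fact A.4, $\|\widehat\Pi-\Pi\|_{\rm op}=O_{\mathbb P}(K^{-1/2})$, and so $\|\widehat\Pi-\Pi\|_{\rm F}=O_{\mathbb P}(1)$. Let $[Z]_s$ be the rank-$s$ truncation of $Z$. Both of the following hold with probability tending to one.

- For all $s\le K$, the rows of $[Z]_s$ lie in the range of $\widehat\Pi$. Since $A_G\Pi=0$, the Frobenius error on $G$ is at least $\|A_G(I-\widehat\Pi)\|_{\rm F}\gtrsim\sqrt{nK}$.
- For all $s\ge K$, we have $[Z]_s\widehat\Pi=Z\widehat\Pi$. The Frobenius error on $G$ is then at least $\|(Z-A)_G\widehat\Pi\|_{\rm F}\ge\|\Xi_G\Pi\|_{\rm F}-O_{\mathbb P}(\sqrt n)\gtrsim\sqrt{nK}$. The last step is Chebyshev's inequality, since $\|\Xi_G\Pi\|_{\rm F}^2$ is a sum of $n/2$ independent nonnegative terms of mean $\Theta(K)$ and size $O(n)$.

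In both cases the mean squared error on $G$ is $\Omega(K/n)=\Omega(n^{-1/2})$. ∎

### D.3 Tall Panels (Proof of Proposition 3.6)

Put $\delta=\min\{\gamma,1\}/4$, $g=\lceil m^{1/2+\delta}\rceil$ and $k=\lceil m^{1/2-\delta/2}\rceil$. Then $g=o(\sqrt n)$, $k=o(\sqrt m)$ and $g\le m$. Given an instance of Conjecture A.5, use it as $Y$, draw assignments with $p_{ij}=1/2$, and run the supposed estimator.

For each $i$, let $J_i$ index the $k$ largest entries of $\widehat A_i$. Declare "planted" if, for some $i$, at least $g$ rows of $Y$ have average at least $1/2$ on $J_i$.

In the planted case, condition on the block $G\times J$. Every row of $A_G$ equals $\mathbf 1_J$, so $\kappa\le1/g$ and $\eta=0$. For $i\in G$, the known-group bound gives

$$\|\widehat A_i-\mathbf 1_J\|_2^2\le\widetilde O(m/g)=o(k).$$

Hence $|J_i\cap J|=(1-o(1))k$, and the test declares "planted".

In the unplanted case, the probability that any $g\times k$ submatrix has average at least $1/2$ is at most $n^gm^ke^{-gk/8}=o(1)$. The test therefore has vanishing error, contradicting Conjecture A.5. ∎
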